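# Almost Sure Rates for AdaGrad: A Short Proof, a Counterexample, and a Corrected Last-Iterate Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent manuscript states three almost sure rates for AdaGrad-Norm with a flexible gradient exponent: one for the best iterate of a nonconvex problem, and two for the last iterate of convex and strongly convex problems. We prove the nonconvex rate at full strength in a few lines, for both stepsize types at once. **The two last-iterate statements are false as stated.** Even for $f(x)=x^2/2$ with i.i.d. samples and bounded gradients, the last iterate can violate any prescribed rate almost surely. We replace these statements by bounds with one additional term, the stepsize times a logarithm, both derived from a single telescoping inequality. When the noise does not die out, the corrected bounds give the stated rates or better ones, except at one parameter endpoint, where we disprove and correct the claim separately.

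## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) chooses its stepsizes from the gradients it has observed. An almost sure rate describes how quickly the error decays along one run. The manuscript *AdaGrad Converges in a Robust Sense*, cited below as [A], states such rates for

$$x_{t+1}=x_t-\eta_tg_t,\qquad S_t=b+\sum_{i=1}^t\|g_i\|^\gamma,\tag{FlexAdaGrad-Norm}$$

where $b>0$, $\gamma\in(0,2]$, $\epsilon\in(0,\frac12]$, and

$$\eta_t=S_{t-1}^{-(1/2+\epsilon)}\quad\text{(Type I)},\qquad \eta_t=S_t^{-(1/2+\epsilon)}\quad\text{(Type II)}.$$

A numerator $a>0$ in the stepsize is removed by passing to the objective $y\mapsto f(ay)/a$.

### 1.1 Motivation

Write $\Delta_t=f(x_t)-f^*$. Theorem 1.1 of [A], made precise in its Theorems 3.3–3.5 and 3.7–3.9, assumes a smooth objective, bounded unbiased gradients and sufficiently large $b$. It makes three almost sure claims.

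- **(NC)** If $\epsilon<\frac12$, then $\min_{i\le t}\|\nabla f(x_i)\|^2=O(t^{-(1/2-\epsilon)})$.
- **(C)** If $f$ is convex and $0<\frac12-\epsilon\le\frac{2-\gamma}4$, then $\Delta_t=O(t^{-(1/2-\epsilon)})$. For Type I, the iterates also converge to a minimizer.
- **(SC)** If $f$ is strongly convex and $0<p\le\frac{2-\gamma}4$, then $\Delta_t=o(t^{-p})$. The exponent $p$ is written $1-\eta$ in [A].

The last two rates rest on Proposition 3.1 of [A], which asserts that

$$\sum_t\mathbb E_t\big[t^{p}\|g_t\|^2S_t^{-1-\beta}\big]<\infty\qquad\text{for every }\beta>0.$$

If $\|g_t\|\equiv1$, this series is $\sum_tt^p(b+t)^{-1-\beta}$, which diverges for $\beta\le p$. The gap is in display (5) of [A]: it replaces $\|g_t\|^{2-\gamma}$ by a constant, and the argument then invokes a case whose proof needs that factor. A simpler proof must therefore begin by deciding which claims are true.

### 1.2 Our Contributions

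We do not prove the whole theorem as stated, because part of it is false. We prove the following instead.

**Theorem 1.1 (Informal).** *For both stepsize types, every $\gamma\in(0,2]$ and $\epsilon\in(0,\frac12)$:*

1. *(NC) holds with $o(\cdot)$ in place of $O(\cdot)$. For convex $f$, the iterates converge to a minimizer.*
2. *The rates in (C) and (SC) hold after adding $O(\eta_{\lceil t/2\rceil}\log 2t)$. They hold unchanged on runs where $\eta_t=O(t^{-1/2})$, and in particular under persistent noise.*
3. *The assumptions of [A] alone imply no last-iterate rate.*

*Parts 1 and 2 hold for every $b>0$ and need no relation between $\gamma$ and the rate.*

| $f$ | Stated in [A] | Under the assumptions of [A] | With persistent noise |
|---|---|---|---|
| Nonconvex, best iterate | $O(t^{-1/2+\epsilon})$ | $o(t^{-1/2+\epsilon})$ | $o(t^{-1/2+\epsilon})$ |
| Convex, last iterate | $O(t^{-1/2+\epsilon})$ | convergence, but no rate | $o(t^{-1/2+\epsilon})$ |
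| Strongly convex, last iterate | $o(t^{-(2-\gamma)/4})$ | convergence, but no rate | $O(t^{-1/2-\epsilon}\log 2t)$ |

Table 1: Almost sure rates for $\epsilon<\frac12$. The endpoint $\epsilon=\frac12$ is treated in Proposition 3.9.

The positive results use two inequalities, each covering both stepsize types. Lemma 3.2 replaces the two descent lemmas of [A], its Type II computation (30)–(33), and its auxiliary weighted averages. Lemma 3.5 gives the convex bound when applied once, and the strongly convex bound when applied a fixed number of times.

### 1.3 Related Works

**Almost sure convergence.** Sebbouh et al. (2021) and Liu & Yuan (2022) derive SGD rates from the theorem of Robbins & Siegmund (1971). Ou, Paudice & Wang (2026) show that $1/3$ is the optimal last-iterate exponent for smooth convex problems under second-moment assumptions. Our faster rates use bounded gradients. Our proof of iterate convergence ends with the standard stochastic quasi-Fejér argument (Combettes & Pesquet, 2015).

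**Last-iterate convergence.** Shamir & Zhang (2013), Zamani & Glineur (2023) and Liu & Zhou (2024) compare the iterate with points built from the past trajectory. The simplest argument we know is that of Condat & Richtárik (2026), which develops an observation of Grimmer & Shen (2026). Its potential is the Moreau envelope with parameter proportional to the sum of the remaining stepsizes, and it gives expectation bounds for predetermined schedules. Ou, Paudice & Wang (2026) also use a time-varying envelope.

We borrow this potential. AdaGrad's remaining stepsizes are unknown, so our new ingredient is a predictable substitute for their sum. Our one-step estimate uses only monotonicity of $\nabla f$, with no interpolation inequality or small-stepsize condition. Absorbing noise into a negative quadratic term through exponential moments is a known device; see Harvey et al. (2019) and Liu & Zhou (2024).

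**AdaGrad.** For Type I and $\gamma=2$, Li & Orabona (2019) prove $\liminf_t t^{1/2-\epsilon}\|\nabla f(x_t)\|^2=0$. Our nonconvex proof is their summability argument combined with telescoping of stepsize differences, as in Zhou et al. (2018).

The closest negative result is due to Ou & Wang (2026), who rule out *expected* last-iterate rates for standard AdaGrad. We use their mechanism: a long quiet period leaves the stepsize large. Their oracle depends on time and history and gives each run at most one pulse. Our example samples i.i.d. from one fixed stochastic objective and violates the rate infinitely often on almost every run.

## 2 Preliminary

**Notation.** Put $\alpha=\frac12+\epsilon$ and $a_t=S_{t-1}^{-\alpha}$, so that $\eta_t$ is either $a_t$ or $a_{t+1}$. The letters $c,C$ denote positive constants that depend only on $b,\gamma,\epsilon,M,Q$ and may change between occurrences. Constants in almost sure $O(\cdot)$ bounds may be random. Such a bound holds for all $t\ge1$ simultaneously, and hence at every finite stopping time.

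### 2.1 Problem set up

The objective $f:\mathbb R^d\to\mathbb R$ has minimum $f^*$, attained on a nonempty set $X^*$. The point $x_1$ is deterministic. The $\sigma$-field $\mathcal F_t$ contains the information available before $g_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The two assumptions of [A] are in force throughout.

**Assumption 2.1.** *$f$ is $M$-smooth: its gradient is $M$-Lipschitz.*

**Assumption 2.2.** *Almost surely, $\mathbb E_tg_t=\nabla f(x_t)$ and $\|g_t\|\le Q$ for all $t$.*

In particular, $\|\nabla f(x_t)\|\le Q$. Besides Borel–Cantelli and the strong law for bounded martingale differences, we use two classical facts.

**Lemma 2.3 (Doob; Robbins & Siegmund, 1971).** *A nonnegative supermartingale has a finite limit almost surely. More generally, if $Y_t,Z_t\ge0$ are adapted and $\mathbb E_tY_{t+1}\le Y_t+Z_t$, then $Y_t$ has a finite limit almost surely on $\{\sum_tZ_t<\infty\}$.*

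**Lemma 2.4 (Hoeffding, 1963).** *If $B,s\ge0$ are $\mathcal F_t$-measurable and $|X|\le B$, then $\mathbb E_te^{sX}\le\exp(s\,\mathbb E_tX+s^2B^2/2)$.*

## 3 Main Results

Every statement covers both stepsize types. Unless restricted, the parameters are any $b>0$, $\gamma\in(0,2]$ and $\epsilon\in(0,\frac12]$. All proofs are in Appendix A.

### 3.1 Square summability and descent

**Proposition 3.1.** *Almost surely, for all $t$,*

$$ct^{-\alpha}\le\eta_t\le a_t\le C\eta_t,\qquad \frac{a_t\|g_t\|^2}{S_{t-1}}\le C(a_t-a_{t+1}),\qquad\sum_{i=1}^\infty a_i^2\|g_i\|^2\le C.$$

**Lemma 3.2 (descent).** *Let $\varphi\ge0$ be $L$-smooth. Suppose that, for a constant $B$ and all $t$, we have $\|\nabla\varphi(x_t)\|\le B$ and $w_t:=\langle\nabla\varphi(x_t),\nabla f(x_t)\rangle\ge0$. Then almost surely $\varphi(x_t)$ converges and $\sum_tt^{-\alpha}w_t<\infty$.*

Two choices of $\varphi$ give the parts of the main theorem of [A] that are true as stated.

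**Theorem 3.3 (best-iterate rate).** *If $\epsilon<\frac12$, then almost surely*

$$\min_{i\le t}\|\nabla f(x_i)\|^2=o\big(t^{-(1/2-\epsilon)}\big).$$

**Theorem 3.4 (convergence of the iterates).** *If $f$ is convex, then almost surely $x_t$ converges to a point of $X^*$.*

### 3.2 Last-iterate convergence rates

**Lemma 3.5 (last-iterate inequality).** *Let $f$ be convex and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $1\le m\le n$,*

$$\Delta_n\le C\left(\frac{n^\alpha\operatorname{dist}(x_m,X^*)^2}{n-m+1}+\eta_m\log\frac{2n}\delta\right).\tag{1}$$

**Theorem 3.6 (corrected last-iterate rates).** *If $f$ is convex, then almost surely*

$$\Delta_t\le o\big(t^{-(1/2-\epsilon)}\big)+O\big(\eta_{\lceil t/2\rceil}\log2t\big).$$

*If $f$ is strongly convex and $\epsilon<\frac12$, then almost surely, for every $q>0$,*

$$\Delta_t=O\big(t^{-q}+\eta_{\lceil t/2\rceil}\log2t\big).$$

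By *persistent noise* we mean the event

$$\mathcal P=\Big\{\liminf_{t\to\infty}\frac1t\sum_{i=1}^t\mathbb E_i\|g_i\|^2>0\Big\}.$$

It has probability one if, for example, the conditional variance of $g_t$ is bounded below by a positive constant.

**Corollary 3.7.** *Let $f$ be convex and $\epsilon<\frac12$.*

1. *Almost surely on $\{\eta_t=O(t^{-1/2})\}$, we have $\Delta_t=o(t^{-(1/2-\epsilon)})$. If $f$ is strongly convex, we also have $\Delta_t=o(t^{-p})$ there for all $p<\frac12$. Thus (C) and (SC) hold on this event.*
2. *Almost surely on $\mathcal P$, we have $\eta_t=O(t^{-1/2-\epsilon})$, so part 1 applies. The strongly convex rate improves to $O(t^{-1/2-\epsilon}\log2t)$.*
3. *Suppose $g_t=\nabla F(x_t,\xi_t)$ with i.i.d. samples and each $F(\cdot,\xi)$ continuously differentiable. If $\mathbb P(\nabla F(z,\xi)\ne0)>0$ for every $z\in X^*$, then $\mathbb P(\mathcal P)=1$.*

### 3.3 Why the correction is necessary

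The next example lies in the sampling model of Corollary 3.7(3), except that all sample gradients vanish at the minimizer.

**Theorem 3.8 (no last-iterate rate).** *Fix $b>1$, $\gamma$, $\epsilon$, a stepsize type, and positive numbers $\lambda_t\to0$. There is a stochastic objective $F(x,\xi)$, continuously differentiable in $x\in\mathbb R$, with $\mathbb EF(x,\xi)=x^2/2$ and the following property. The run from $x_1=1$ with $g_t=\partial_xF(x_t,\xi_t)$ and i.i.d. samples satisfies Assumption 2.2 with $Q=2$, and*

$$\limsup_{t\to\infty}\Delta_t/\lambda_t=\infty\qquad\text{almost surely}.$$

Every $b$ allowed in [A] satisfies $b\ge Q^\gamma/(2^{1/(1+2\epsilon)}-1)$, which exceeds $1$ when $Q=2$. Taking $\lambda_t=1/\log2t$ therefore refutes the rates in (C) and (SC) for every admissible choice of exponents.

Claim (SC) also allows $\epsilon=\frac12$. There it fails even under persistent noise, because the exponent must depend on the strong convexity constant.

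**Proposition 3.9 (the endpoint).** *Let $\epsilon=\frac12$.*

1. *For every $b>1$ and $\mu\in(0,1]$, there is a $\mu$-strongly convex instance with i.i.d. additive noise, $Q=3$ and $\mathbb P(\mathcal P)=1$ such that $\Delta_t\ge t^{-2\mu+o(1)}$ almost surely.*
2. *If $f$ is $\mu$-strongly convex and $0<p<\min\{1,2\mu/Q^\gamma\}$, then $\Delta_t=o(t^{-p})$ almost surely on $\mathcal P$.*

## 4 Conclusion and Future Direction

**Conclusion.** The nonconvex rate of [A] and the convergence of the iterates follow from one supermartingale argument. The last-iterate rates fail because AdaGrad's stepsize shrinks only when gradients accumulate, however much time has passed. Inequality (1) accounts for this and, for $\epsilon<\frac12$, restores the rates under persistent noise.

**Future direction.** Theorem 3.6 gives no rate on runs where $S_t$ stays bounded. Theorem 3.8 shows that problems with vanishing noise need some further hypothesis. We do not know whether uniform smoothness and convexity of the sample functions suffice.

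## References

[A] Anonymous. AdaGrad converges in a robust sense: Almost sure last-iterate rates under any stopping time. Manuscript under double-blind review.

P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 2015.

L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

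X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

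O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

D. Zhou, J. Chen, Y. Cao, Y. Tang, Z. Yang, and Q. Gu. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

## A Proof of Section 3

### A.1 Proof of Section 3.1

**Proof of Proposition 3.1.** The first chain follows from $S_t\le(b+Q^\gamma)t$ and $S_t\le KS_{t-1}$, where $K=1+Q^\gamma/b$. For $\beta>0$, the mean value theorem and $\|g_t\|^\gamma\ge Q^{\gamma-2}\|g_t\|^2$ give

$$S_{t-1}^{-\beta}-S_t^{-\beta}\ge\frac{\beta\|g_t\|^\gamma}{S_t^{1+\beta}}\ge\frac{\beta Q^{\gamma-2}}{K^{1+\beta}}\cdot\frac{\|g_t\|^2}{S_{t-1}^{1+\beta}}.$$

Take $\beta=\alpha$ for the second claim. Take $\beta=2\epsilon$ and sum for the third. ∎

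**Proof of Lemma 3.2.** By smoothness and $0\le a_t-\eta_t\le a_t-a_{t+1}$,

$$\varphi(x_{t+1})\le\varphi(x_t)-a_t\langle\nabla\varphi(x_t),g_t\rangle+e_t,\qquad e_t=BQ(a_t-a_{t+1})+\tfrac L2a_t^2\|g_t\|^2.\tag{2}$$

By Proposition 3.1, $\sum_te_t$ is at most a deterministic constant $E$. Since $a_t$ is $\mathcal F_t$-measurable,

$$\varphi(x_t)+\sum_{i<t}a_iw_i+\Big(E-\sum_{i<t}e_i\Big)$$

is a supermartingale with three nonnegative terms, so it converges almost surely. The last two terms are then bounded and monotone, so all three converge. Finally, $a_t\ge ct^{-\alpha}$. ∎

**Proof of Theorem 3.3.** Lemma 3.2 with $\varphi=f-f^*$ gives $\sum_ii^{-\alpha}\|\nabla f(x_i)\|^2<\infty$. Hence

$$t^{1-\alpha}\min_{i\le t}\|\nabla f(x_i)\|^2\le2\sum_{i=\lceil t/2\rceil}^ti^{-\alpha}\|\nabla f(x_i)\|^2\longrightarrow0.\qquad∎$$

**Proof of Theorem 3.4.** For $z\in X^*$, the function $\varphi(x)=\sqrt{1+\|x-z\|^2}$ is $1$-smooth and $1$-Lipschitz. Convexity of $f$ gives $w_t\ge\Delta_t/\varphi(x_t)$. By Lemma 3.2, almost surely $\|x_t-z\|$ converges and $\sum_tt^{-\alpha}\Delta_t<\infty$.

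On one event of probability one, $\|x_t-z\|$ converges for all $z$ in a countable dense subset of $X^*$, and therefore for all $z\in X^*$ by the triangle inequality. The iterates are bounded, and $\liminf_t\Delta_t=0$ because $\alpha\le1$. So some subsequence tends to a point $\tilde x\in X^*$. The convergent sequence $\|x_t-\tilde x\|$ must then tend to zero. ∎

### A.2 Proof of Section 3.2

**Proof of Lemma 3.5.** Fix $m\le n$. For $m\le t\le n$, define

$$h_t=\big(S_{t-1}+(n-t)Q^\gamma\big)^{-\alpha},\qquad\tau_t=(n-t+1)h_t.$$

Thus $h_t$ is the lower bound on $a_n$ that is known at time $t$. It is $\mathcal F_t$-measurable, nondecreasing in $t$, and at least $cn^{-\alpha}$. Since $\alpha\le1$,

$$1\le\frac{a_t}{h_t}\le1+\frac{(n-t)Q^\gamma}{S_{t-1}}.\tag{3}$$

Our potential is

$$V_t=\min_z\Big\{f(z)-f^*+\frac{\|x_t-z\|^2}{2\tau_t}\Big\}.$$

Let $z_t$ be the unique minimizer and $u_t=\nabla f(z_t)$, so that $x_t-z_t=\tau_tu_t$. Both are $\mathcal F_t$-measurable. Monotonicity of $\nabla f$ gives

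$$\langle u_t,\nabla f(x_t)\rangle\ge\|u_t\|^2,\qquad\text{and hence}\qquad\|u_t\|\le Q.\tag{4}$$

*One step.* For $t<n$, put $\rho_t=\frac{n-t+1}{n-t}\le2$, so that $\tau_{t+1}\ge(n-t)h_t=\tau_t/\rho_t$. Using $z_t$ as a candidate in $V_{t+1}$ gives

$$\begin{aligned}V_{t+1}-V_t&\le\frac{\rho_t\|\tau_tu_t-\eta_tg_t\|^2-\|\tau_tu_t\|^2}{2\tau_t}\\&=\rho_t\Big(\frac{h_t}2\|u_t\|^2-\eta_t\langle u_t,g_t\rangle\Big)+\frac{\eta_t^2\|g_t\|^2}{2(n-t)h_t}.\end{aligned}$$

Replacing $h_t$ and $\eta_t$ by $a_t$ in the first term costs at most $2Q^2(a_t-a_{t+1})$. By (3) and Proposition 3.1, the second term is at most

$$\frac{a_t\|g_t\|^2}2\Big(\frac1{n-t}+\frac{Q^\gamma}{S_{t-1}}\Big)\le\frac{Q^2a_m}{2(n-t)}+C(a_t-a_{t+1}).$$

Summing over $t$, we obtain

$$V_n\le V_m+Ca_m\log2n+\sum_{t=m}^{n-1}\rho_ta_tD_t,\qquad D_t=\tfrac12\|u_t\|^2-\langle u_t,g_t\rangle.\tag{5}$$

*The noise.* The weight $s_t=\rho_ta_t/(2Q^2a_m)$ is $\mathcal F_t$-measurable and at most $Q^{-2}$. Lemma 2.4 applied to $-\langle u_t,g_t\rangle$, together with (4), gives

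$$\mathbb E_te^{s_tD_t}\le\exp\Big(\tfrac12(s_t^2Q^2-s_t)\|u_t\|^2\Big)\le1.$$

Hence $\mathbb E\exp(\sum_{t=m}^{n-1}s_tD_t)\le1$. By Markov's inequality, the sum in (5) is at most $2Q^2a_m\log(2n^3/\delta)$, except with probability $\delta/(2n^3)$. These probabilities add up to less than $\delta$ over all pairs $m\le n$.

*The two ends.* Choosing $z\in X^*$ gives $V_m\le\operatorname{dist}(x_m,X^*)^2/(2\tau_m)$, where $\tau_m\ge c(n-m+1)n^{-\alpha}$. Smoothness at $z_n$ and $\tau_n=a_n\le a_1$ give

$$\Delta_n\le f(z_n)-f^*+\tau_n\|u_n\|^2+\tfrac M2\tau_n^2\|u_n\|^2\le(2+Ma_1)V_n.$$

Substituting into (5) and using $a_m\le C\eta_m$ proves (1). ∎

**Proof of Theorem 3.6.** Almost surely, there is some $\delta\in\{\frac12,\frac13,\dots\}$ for which (1) holds for all $m\le n$. In the convex case, take $n=t$ and $m=\lceil t/2\rceil$, and use $\operatorname{dist}(x_m,X^*)\to0$ from Theorem 3.4.

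If $f$ is $\mu$-strongly convex, then $\operatorname{dist}(x_m,X^*)^2\le2\Delta_m/\mu$. Choose an integer $k$ with $k(1-\alpha)\ge q$, and put $n_j=t-j\lfloor t/(2k)\rfloor$ for $0\le j\le k$. These times lie between $\lceil t/2\rceil$ and $t$. Applying (1) to the pair $n_{j+1}\le n_j$ gives

$$\Delta_{n_j}\le At^{\alpha-1}\Delta_{n_{j+1}}+A\,\eta_{\lceil t/2\rceil}\log2t\qquad(0\le j<k),$$

with a finite random $A$ that does not depend on $t$. Chain these $k$ inequalities and use $\sup_i\Delta_i<\infty$. ∎

**Proof of Corollary 3.7.** For part 1, apply Theorem 3.6 and note that $t^{-1/2}\log2t=o(t^{-p})$ for all $p<\frac12$.

For part 2, the strong law gives $\frac1t\sum_{i\le t}(\|g_i\|^2-\mathbb E_i\|g_i\|^2)\to0$. Since $S_t\ge Q^{\gamma-2}\sum_{i\le t}\|g_i\|^2$, we have $\liminf_tS_t/t>0$ on $\mathcal P$. Thus $\eta_t\le a_t=O(t^{-\alpha})$, and Theorem 3.6 gives the rates. This stepsize bound also holds when $\alpha=1$.

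For part 3, $\mathbb E_t\|g_t\|^2=\psi(x_t)$, where $\psi(x)=\mathbb E\|\nabla F(x,\xi)\|^2$. Theorem 3.4 and Fatou's lemma give $\liminf_t\psi(x_t)\ge\psi(\tilde x)>0$. ∎

### A.3 Proof of Section 3.3

**Proof of Theorem 3.8.** Replacing $\lambda_t$ by $\sup_{i\ge t}\lambda_i$, we may assume that $\lambda_t$ is nonincreasing. Let $\xi$ be uniform on $[-1,-\frac12]\cup[\frac12,1]$. For a continuous $\sigma:\mathbb R\to[0,1]$, put

$$F(x,\xi)=\frac{x^2}2+\xi\int_0^x\sigma(y)\,dy,\qquad g_t=x_t+\sigma(x_t)\xi_t.$$

Since $\eta_t<1$, the point $x_{t+1}$ is a convex combination of $x_t$ and $-\sigma(x_t)\xi_t$. Thus $|x_t|\le1$ and $|g_t|\le2$. By Theorem 3.4, $x_t\to0$ almost surely. We will place noise on widely separated scales that the run meets on its way to zero.

*Step 1: almost surely, no iterate equals zero.* Suppose $x_t\ne0$. If $\sigma(x_t)=0$, then $x_{t+1}=(1-\eta_t)x_t\ne0$. Otherwise the conditional law of $g_t$ has no atoms, while at most two values of $g_t$ solve $\eta_tg_t=x_t$. This is clear for Type I. For Type II, the map $g\mapsto g(S+|g|^\gamma)^{-\alpha}$ is odd and preserves signs. Its derivative on $(0,\infty)$ has the sign of $S+(1-\alpha\gamma)g^\gamma$, so it vanishes at most once there.

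*Step 2: if $\sigma$ vanishes near zero, then $S_\infty<\infty$ almost surely.* For all large $t$, we have $g_t=x_t$, and so

$$|x_t|^\gamma-|x_{t+1}|^\gamma=\big(1-(1-\eta_t)^\gamma\big)|g_t|^\gamma\ge\min\{1,\gamma\}\,\eta_t|g_t|^\gamma.$$

Summing gives $\sum_t\eta_t|g_t|^\gamma<\infty$. Therefore

$$\int_b^{S_\infty}s^{-\alpha}\,ds\le\sum_ta_t|g_t|^\gamma\le C\sum_t\eta_t|g_t|^\gamma<\infty.$$

Since $\alpha\le1$, this forces $S_\infty<\infty$.

*Step 3: construction of $\sigma$.* All runs below use the same samples. Start with $\sigma_1=0$ and $r_0=1$. Given $\sigma_j$ vanishing near zero, denote its run by $x^{(j)}_t,S^{(j)}_t$. By Step 2,

$$W_j=2^{-j-2}\big(S^{(j)}_\infty+4\big)^{-\alpha}>0\qquad\text{almost surely}.$$

The first time at which $|x^{(j)}_t|<r$ is almost surely finite, and by Step 1 it tends to infinity as $r\downarrow0$. We can therefore choose a deterministic $0<r_j<\min\{r_{j-1},2^{-j-2}\}$ such that $T_j=\min\{t:|x_t^{(j)}|<r_j\}$ satisfies

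$$\mathbb P\big(W_j^2<j\lambda_{T_j}\big)\le2^{-j}.\tag{6}$$

Almost surely, $x^{(j)}_{T_j}$ lies in the open set $\{0<|x|<r_j\}$. Exhausting this set by compact sets, we find a continuous $\chi_j:\mathbb R\to[0,1]$, compactly supported in it, with

$$\mathbb P\big(\chi_j(x^{(j)}_{T_j})\ne1\big)\le2^{-j}.\tag{7}$$

Set $\sigma_{j+1}=\sigma_j+2^{-j}\chi_j$, which again vanishes near zero. The uniform limit $\sigma=\sum_j2^{-j}\chi_j$ is deterministic and continuous, with values in $[0,1]$.

*Step 4: the run with this $\sigma$.* Since $\sigma=\sigma_j$ on $\{|x|\ge r_j\}$, we have $x_t=x_t^{(j)}$ and $S_{t-1}=S^{(j)}_{t-1}$ for $t\le T_j$. By Borel–Cantelli, almost surely only finitely many of the events in (6) and (7) occur. So for all large $j$, at time $T=T_j$,

$$|g_T|\ge2^{-j-1}-r_j\ge2^{-j-2},\qquad\eta_T\ge S_T^{-\alpha}\ge\big(S_\infty^{(j)}+4\big)^{-\alpha}.$$

It follows that

$$j\lambda_T\le W_j^2\le|x_{T+1}-x_T|^2\le4(\Delta_T+\Delta_{T+1}).$$

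Since $\lambda_{T+1}\le\lambda_T$, one of $\Delta_T/\lambda_T$ and $\Delta_{T+1}/\lambda_{T+1}$ is at least $j/8$. Thus $\Delta_t/\lambda_t$ is almost surely unbounded. ∎

**Proof of Proposition 3.9.** For part 1, take $f(x)=\frac\mu2\|x\|^2$ on $\mathbb R^2$, $x_1=(0,1)$, and $g_t=\mu x_t+(\xi_t,0)$ with independent uniform signs $\xi_t$. Writing $x_t=(y_t,v_t)$, we have

$$\mu y_{t+1}=(1-\mu\eta_t)\mu y_t-\mu\eta_t\xi_t,\qquad v_{t+1}=(1-\mu\eta_t)v_t.$$

Since $\mu\eta_t<1$, we get $|\mu y_t|\le1$, $0<v_t\le1$ and $\|g_t\|\le3$. Also $\mathbb E_t\|g_t\|^2\ge1$. Theorem 3.4 gives $x_t\to0$, so $\|g_t\|\to1$ and $\eta_t\sim1/t$. Hence $\log v_t\sim-\mu\log t$, and $\Delta_t\ge\frac\mu2v_t^2=t^{-2\mu+o(1)}$.

Part 2 uses the weighting argument of Liu & Yuan (2022). Here $a_t-a_{t+1}\le Q^\gamma a_t^2$ and $a_t\ge(b+tQ^\gamma)^{-1}$. Apply (2) with $\varphi=f-f^*$ and use $\|\nabla f(x_t)\|^2\ge2\mu\Delta_t$ to get

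$$\mathbb E_t\Delta_{t+1}\le\Big(1-\frac{2\mu}{b+tQ^\gamma}\Big)\Delta_t+Ca_t^2.$$

Choose $q$ with $p<q<\min\{1,2\mu/Q^\gamma\}$. Beyond a deterministic time, $Y_t=t^q\Delta_t$ satisfies $\mathbb E_tY_{t+1}\le Y_t+Ct^qa_t^2$. On $\mathcal P$ we have $a_t=O(1/t)$, so the last terms are summable. By Lemma 2.3, $Y_t$ converges almost surely on $\mathcal P$, and therefore $\Delta_t=o(t^{-p})$ there. ∎
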